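# A short proof of the strong consistency of k-parameters clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gallegos and Ritter proved that the optimal parameters of the heteroscedastic, elliptical classification model exist under HDBT constraints and are strongly consistent. We derive their whole theorem from one elementary lemma on sequences of parameter sets. The lemma yields the sample optimum, the population optimum, and the convergence of the former to the latter. It needs neither a uniform law of large numbers nor an induction over the number of clusters. The proof also works under weaker assumptions and extends to all multivariate Student models.

**Keywords:** Cluster analysis, Classification likelihood, Elliptical models, HDBT constraints, Strong consistency

## 1 Introduction

The $k$-means method represents a data set $x_1,\dots,x_n\in\mathbb R^d$ by $g$ centers, chosen so as to minimize the mean squared distance of a data point from its nearest center. Its large-sample justification is due to Pollard [12]. Under mild conditions on the parent distribution, the optimal centers converge almost surely to the solution of the corresponding population problem.

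Euclidean distances favor round clusters of similar extent and size. Scott and Symons [16] and Symons [18] therefore derived criteria from normal models in which each cluster has its own scale matrix and, in the second paper, its own mixing rate. More generally, one may use elliptical densities

$$E_{\phi,m,V}(x)=c_\phi(\det V)^{-1/2}\exp\big(-\phi\big((x-m)^{\mathrm T}V^{-1}(x-m)\big)\big)$$

with a fixed radial function $\phi$. The resulting method, *k-parameters clustering*, maximizes

$$\frac1n\sum_{i=1}^n\max_{1\le j\le g}\log\big(\pi_jE_{\phi,m_j,V_j}(x_i)\big)\tag{1}$$

over the mixing rates $\pi_j$, the means $m_j$, and the scale matrices $V_j$. This expression is unbounded unless the scales are restricted. An affine equivariant restriction is provided by the *HDBT constraints*

$$V_j\succeq cV_\ell\quad\text{for all }j,\ell,\tag{2}$$

where $0<c\le1$ and $\succeq$ is the Löwner ordering; see Hathaway [7] and Gallegos and Ritter [4]. The monograph by Ritter [14] gives an overview of the field.

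Gallegos and Ritter [5, Theorem 1] carried Pollard's theorem over to (1) under the constraints (2). Their proof confines all optimal solutions to a compact set and applies a uniform strong law there. This takes seven lemmas. They include a projected quantization problem solved by induction over $g$, two-sided bounds on the scales, bounds on means and mixing rates, and a second induction over $g$ that uses Hölder's inequality. For the existence of the sample optimum they refer to a separate argument in [4]. We are not aware of a simpler proof of their theorem. The related results of García-Escudero et al. [6] and Trapote-Reglero et al. [20] for trimmed normal models, and of Coretto and Hennig [2] for elliptical mixtures, use eigenvalue ratio constraints. Unlike (2), such constraints prevent the scale matrices from flattening in a single direction while keeping their size in all others.

The general ideas on which we draw are known. Letting parameters escape to a boundary where the density vanishes goes back to Wald [22] and Kiefer and Wolfowitz [10]. It was applied to constrained mixtures by Hathaway [7] and to quantizers by Sabin and Gray [15]. Consistency of $k$-means has been deduced from convergence of the empirical measures by Pollard [13], Abaya and Wise [1], Cuesta and Matrán [3], and Jaffe [8]. Pairing a lower limit inequality with convergence at a single competitor is the scheme of $\Gamma$-convergence; see Thorpe et al. [19] for $k$-means. The role of parallel hyperplanes, and the balance between $\phi$ and the log-determinant, come from [5, Lemmas 3 and 4].

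In this note we combine these ideas into a self-contained proof of the theorem of Gallegos and Ritter, Theorem 1. The main observation is that a single a priori bound suffices, namely an upper bound on the inverse scale matrices. A vanishing mixing rate, an exploding scale, or an escaping mean need not be excluded. Each of them merely removes a component from the limit, and what remains is still an admissible solution. This is the content of Lemma 1, which we apply three times. The consistent selection of the number of clusters follows as well, Corollary 1.

## 2 Asymptotic behavior

We use the framework of [5]. A *component* is a triple $a=(\pi_a,m_a,V_a)\in\,]0,1]\times\mathbb R^d\times\mathrm{PD}(d)$, where $\mathrm{PD}(d)$ is the cone of positive definite matrices. We write $\Lambda_a=V_a^{-1}$. The parameter space $\Theta_{\le g,c}$ consists of all sets $A$ of components such that

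$$1\le|A|\le g,\qquad\sum_{a\in A}\pi_a\le1,\qquad V_a\succeq cV_b\quad(a,b\in A).$$

It carries the Hausdorff metric. Put

$$t_a(x)=-\log\pi_a-\tfrac12\log\det\Lambda_a+\phi\big((x-m_a)^{\mathrm T}\Lambda_a(x-m_a)\big)\tag{3}$$

and $t_A=\min_{a\in A}t_a$, with $t_\emptyset=\infty$. For a probability $\nu$ on $\mathbb R^d$ let

$$\Phi(A,\nu)=\int t_A\,\mathrm d\nu .$$

The function $\phi:[0,\infty[\,\to\mathbb R$ will always be continuous and increasing, not necessarily strictly. So $t_A$ is bounded below, and the integral exists in $]-\infty,\infty]$.

Given i.i.d. observations $X_1,X_2,\dots$ with distribution $\mu$ and empirical measures $\mu_n=\frac1n\sum_{i\le n}\delta_{X_i}$, the *sampling criterion* and the *population criterion* are

$$\Phi_n(A)=\Phi(A,\mu_n)\qquad\text{and}\qquad\Phi(A)=\Phi(A,\mu).$$

Apart from its sign and an additive constant, $\Phi_n$ is the expression (1).

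Let $C_c$ be the space of continuous functions on $\mathbb R^d$ with compact support. For probabilities, $\nu_k\to\nu$ means that $\int w\,\mathrm d\nu_k\to\int w\,\mathrm d\nu$ for all $w\in C_c$. The following lemma is deterministic and does not assume that the sets $A_k$ are optimal.

**Lemma 1** *Assume that*

*(i) $\phi\ge0$ is continuous and increasing, and $\phi(t)/\log t\to\infty$ as $t\to\infty$;*

*(ii) $\nu_k\to\nu$, and $\nu$ is not concentrated on $g$ parallel hyperplanes;*

*(iii) $A_k\in\Theta_{\le g,c}$ and $L=\liminf_k\Phi(A_k,\nu_k)<\infty$.*

*Then there is $A\in\Theta_{\le g,c}$ such that*

*(a) $\Phi(A,\nu)\le L$;*

*(b) if $|A|=g$, then a subsequence of $(A_k)$ converges to $A$.*

**Proof.** We pass to subsequences without changing the notation. Thus we may assume that $\Phi(A_k,\nu_k)\to L$ and that $A_k=\{a_{k,1},\dots,a_{k,h}\}$ with $h\le g$ fixed. Write $a_{k,j}=(\pi_{k,j},m_{k,j},\Lambda_{k,j}^{-1})$.

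($\alpha$) *The matrices $\Lambda_{k,j}$ are bounded.*

Let $\lambda_k$ be the largest eigenvalue of $\Lambda_{k,1}$ and let $v_k$ be a corresponding unit eigenvector. Since inversion reverses the Löwner ordering, the HDBT constraints give $c\Lambda_{k,1}\preceq\Lambda_{k,j}\preceq\Lambda_{k,1}/c$. Hence

$$c\lambda_k\,v_kv_k^{\mathrm T}\preceq\Lambda_{k,j}\preceq(\lambda_k/c)\,I_d\qquad\text{for all }j.\tag{4}$$

Suppose that the claim fails. Then, along a subsequence, $\lambda_k\to\infty$, $v_k\to v$, and $v_k^{\mathrm T}m_{k,j}\to r_j\in[-\infty,\infty]$ for all $j$. The open set

$$U=\{x\in\mathbb R^d\mid v^{\mathrm T}x\ne r_j\text{ for all }j\}$$

is the complement of at most $g$ parallel hyperplanes, so $\nu(U)>0$. Choose $w\in C_c$ with $0\le w\le1$, support $K\subseteq U$, and $\int w\,\mathrm d\nu>0$. The compact set $v^{\mathrm T}K$ contains no $r_j$, and $v_k^{\mathrm T}x\to v^{\mathrm T}x$ uniformly on $K$. So there is $\delta>0$ such that $\big(v_k^{\mathrm T}(x-m_{k,j})\big)^2\ge\delta$ for all $x\in K$, all $j$, and all large $k$. By (3), (4), and $\phi\ge0$, we have for these $k$

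$$t_{A_k}\ge-\tfrac d2\log(\lambda_k/c)+\phi(c\delta\lambda_k)\,w\qquad\text{on }\mathbb R^d.$$

Therefore

$$\Phi(A_k,\nu_k)\ge-\tfrac d2\log(\lambda_k/c)+\phi(c\delta\lambda_k)\int w\,\mathrm d\nu_k.\tag{5}$$

The integral has a positive limit, so the right-hand side tends to $\infty$ by (i). This contradicts $L<\infty$.

($\beta$) *Each component converges or drops out.*

By ($\alpha$), each of the three summands of $t_{a_{k,j}}(x)$ in (3) is bounded below, uniformly in $k$, $j$, and $x$. We may also assume that, for every $j$,

$$\pi_{k,j}\to\pi_j\in[0,1],\qquad\Lambda_{k,j}\to\Lambda_j\succeq0,\qquad m_{k,j}\to m_j\in\mathbb R^d\cup\{\infty\}.$$

If $\pi_j=0$, the first summand tends to $\infty$. If $\Lambda_j$ is singular, the second one does. If $\Lambda_j$ is nonsingular and $m_j=\infty$, the third one does, locally uniformly in $x$. In all these cases $t_{a_{k,j}}\to\infty$ locally uniformly.

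Let $J$ be the set of the remaining indices. For $j\in J$, the sequence $a_{k,j}$ converges to the component $a_j=(\pi_j,m_j,\Lambda_j^{-1})$, and $t_{a_{k,j}}\to t_{a_j}$ locally uniformly because $t_a(x)$ is continuous in $(a,x)$. With $A=\{a_j\mid j\in J\}$, which for the moment may be empty, we obtain

$$t_{A_k}\to t_A\qquad\text{locally uniformly.}\tag{6}$$

($\gamma$) *The set $A$ has the required properties.*

Choose $M$ such that $t_{A_k}+M\ge0$ for all $k$, and put $w_R(x)=\max(R-\|x\|,0)$. By (6), the functions $\min(t_{A_k}+M,w_R)$ converge uniformly on $\mathbb R^d$ to $\min(t_A+M,w_R)\in C_c$. Hence

$$\int\min(t_A+M,w_R)\,\mathrm d\nu=\lim_k\int\min(t_{A_k}+M,w_R)\,\mathrm d\nu_k\le L+M.$$

Monotone convergence as $R\to\infty$ gives $\int t_A\,\mathrm d\nu\le L$. In particular, $A$ is not empty. The HDBT constraints pass to the limit, and $\sum_{a\in A}\pi_a\le\sum_{j\in J}\pi_j\le1$. So $A\in\Theta_{\le g,c}$ and (a) holds. If $|A|=g$, then $J$ contains all indices. Thus $a_{k,j}\to a_j$ for every $j$, and $A_k\to A$. This is (b). □

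The next notion, taken from [5], rules out the loss of a component.

**Definition 1** *The* **drop points** *of $\Phi$ are the number $1$ and all integers $g\ge2$ for which*

$$\inf_{\Theta_{\le g,c}}\Phi<\inf_{\Theta_{\le g-1,c}}\Phi .$$

We can now prove the theorem of Gallegos and Ritter. A sequence is said to converge to a set if it eventually stays in every neighborhood of that set.

**Theorem 1** *Fix $0<c\le1$ and let $X_1,X_2,\dots$ be independent with distribution $\mu$. Suppose that*

*(i) $\mu(H)=0$ for every hyperplane $H\subseteq\mathbb R^d$;*

*(ii) $\phi$ is increasing and continuous;*

*(iii) there are $b_0\in\mathbb R$ and $b_1,\alpha>0$ with $\phi(t)\ge b_0+b_1t^\alpha$ for all $t\ge0$;*

*(iv) there is $p>1$ with $\mathrm E\,|\phi(\beta\|X_1\|^2)|^p<\infty$ for all $\beta\ge1$.*

*Then, for every $g\ge1$,*

*(a) $P$-a.s., $\Phi_n$ attains its minimum on $\Theta_{\le g,c}$ for all $n\ge gd+1$;*

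*(b) $\Phi$ attains its minimum on $\Theta_{\le g,c}$;*

*(c) the mixing rates of every minimizer in (a) or (b) add up to $1$.*

*If $g$ is a drop point, then $P$-a.s. the following holds for every choice of minimizers $A_n^*$ of $\Phi_n$ on $\Theta_{\le g,c}$:*

*(d) $(A_n^*)$ converges to the set of minimizers of $\Phi$ on $\Theta_{\le g,c}$;*

*(e) if $\Phi$ has only one minimizer $A^*$, then $A_n^*\to A^*$.*

**Proof.** Adding a constant to $\phi$ shifts all criteria by that constant, so we may assume $\phi\ge0$. Then (ii) and (iii) imply assumption (i) of Lemma 1.

(a) The affine hull of $d$ points is contained in a hyperplane. By (i) and Fubini's theorem, $P$-a.s. no observation lies in the affine hull of $d$ others. Any $d+1$ observations are then affinely independent, so $g$ hyperplanes contain at most $gd$ observations. For $n\ge gd+1$ we may therefore apply Lemma 1(a) with $\nu_k=\nu=\mu_n$ to a minimizing sequence $(A_k)$ of $\Phi_n$. It yields a minimizer.

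(b) By (iv), $\inf\Phi\le\Phi(\{(1,0,I_d)\})=\mathrm E\,\phi(\|X_1\|^2)<\infty$. By (i), Lemma 1(a) applies with $\nu_k=\nu=\mu$ to a minimizing sequence of $\Phi$. It yields a minimizer $A^*$.

(c) If the mixing rates of a minimizer had sum $s<1$, dividing them by $s$ would give an element of $\Theta_{\le g,c}$ and lower the finite minimal value by $\log(1/s)>0$.

(d) Apply the strong law of large numbers to $t_{A^*}$ and to the members of a countable, uniformly dense subset of $C_c$. It shows that, $P$-a.s., $\Phi_n(A^*)\to\Phi(A^*)$ and $\mu_n\to\mu$ (the latter is Varadarajan's theorem [21]). Fix a realization with these two properties and with (a). Let $(A^*_{n_k})$ be any subsequence of any sequence of minimizers. Since $\Phi_n(A_n^*)\le\Phi_n(A^*)$, Lemma 1 applies with $A_k=A^*_{n_k}$, $\nu_k=\mu_{n_k}$, and $\nu=\mu$. The set $A$ that it provides satisfies

$$\min\Phi\le\Phi(A)\le\liminf_k\Phi_{n_k}(A_{n_k}^*)\le\lim_n\Phi_n(A^*)=\min\Phi.\tag{7}$$

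So $A$ minimizes $\Phi$. As $g$ is a drop point, $|A|=g$. By Lemma 1(b), a further subsequence of $(A^*_{n_k})$ converges to $A$. Hence no subsequence of $(A_n^*)$ can stay outside a neighborhood of the set of minimizers of $\Phi$. This proves (d), and (e) is a special case. □

**Remarks 1** (a) The proof uses less than the theorem assumes. Condition (iii) may be replaced by $\phi(t)/\log t\to\infty$. Condition (iv) may be replaced by finiteness of $\Phi$ at one point of $\Theta_{\le g,c}$. For the normal model, a finite second moment is thus enough. In [5, Remark 1(c)], the exponent $p>1$ is removed when all of $1,\dots,g$ are drop points.

(b) Radial functions of logarithmic growth need only a more careful choice of $w$. Suppose that $\gamma=\liminf_{t\to\infty}\phi(t)/\log t$ is positive and finite. Lemma 1 remains true without the growth condition in (i), provided that

$$\gamma\,\nu(U)>d/2\tag{8}$$

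for every complement $U$ of at most $g$ parallel hyperplanes. Indeed, in step ($\alpha$) choose $w$ such that $\gamma\int w\,\mathrm d\nu>d/2$. The right-hand side of (5), divided by $\log\lambda_k$, then has a positive lower limit, which gives the same contradiction. Of the growth of $\phi$, the other steps use only $\phi(t)\to\infty$.

The Student models have $\phi(t)=\frac\eta2\log(1+t)$ with $\eta>d$, so $\gamma=\eta/2$. If hyperplanes are $\mu$-null, then $\mu(U)=1$ and, $P$-a.s., $\mu_n(U)\ge1-gd/n$ for all such $U$. Hence all claims of Theorem 1 hold for these models under its assumption (i) and $\mathrm E\log(1+\|X_1\|^2)<\infty$, with $n>gd/(1-d/\eta)$ in place of $n\ge gd+1$. The version in [5, Remark 1(g)] requires $\eta>(d+1)d$ and a further condition on $\mu$. Conditions like (8) are familiar from Kent and Tyler [9] for a single population; see also [2, Remark 2] for Student mixtures under eigenvalue ratio constraints.

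(c) The inequality in step ($\gamma$) is an instance of Fatou's lemma for varying measures; see Serfozo [17]. Since only this one-sided estimate is needed, no integrable majorant has to be found.

## 3 Model selection

Choosing the number of components by a penalized likelihood is standard practice; see McLachlan and Peel [11]. Gallegos and Ritter [5, Lemma 7(d) and Corollary 1] showed that, in the present model, a small fixed penalty identifies the largest drop point up to a given bound. This needs the convergence of the minimal values for every $g$, which the proof above already contains.

**Corollary 1** *Let the assumptions of Theorem 1 hold.*

*(a) For every $g\ge1$ we have $\min_{\Theta_{\le g,c}}\Phi_n\to\min_{\Theta_{\le g,c}}\Phi$, $P$-a.s.*

*(b) Let $s_1<\dots<s_{g_{\max}}$ be real numbers and let $g^*$ be the largest drop point not exceeding $g_{\max}$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $P$-a.s. for all large $n$,*

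$$g^*=\operatorname*{argmin}_{1\le g\le g_{\max}}\Big(\min_{\Theta_{\le g,c}}\Phi_n+\varepsilon s_g\Big).$$

**Proof.** The chain (7) was obtained without the drop point assumption. It shows that every subsequence of $(\min\Phi_n)_n$ has lower limit $\min\Phi$. This is (a).

Put $h_g=\min_{\Theta_{\le g,c}}\Phi$. Then $h_g>h_{g^*}$ for $g<g^*$, and $h_g=h_{g^*}$ for $g^*\le g\le g_{\max}$. So $g^*$ is the only minimizer of $g\mapsto h_g+\varepsilon s_g$ when $\varepsilon>0$ is small enough. By (a), the finitely many strict inequalities that express this fact hold for the sample minima once $n$ is large. □
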